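# BIC on Optimality Regions: Consistency and a Sharp Detection Boundary for Model Selection in Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all candidate structural equation models are misspecified, BIC can fail to find the most parsimonious best-fitting one. A penalty of order larger than $N^{-1/2}$ restores consistency but reduces sensitivity. For a pair of regular path models, we show that every consistent procedure based only on minimum discrepancy function (MDF) values misses some effects of order $N^{-1/4}$. We then modify the fit term of BIC and keep its penalty. Suppose that the number of variables is fixed and that the observations are i.i.d., with finite fourth moments and a nonsingular covariance matrix of their products. The modified criterion is then consistent for every finite set of covariance structures, nested or not, under maximum likelihood or fixed-weight least squares. No smoothness or identification condition is needed. Under uniform integrability, it overfits by $j$ or more parameters with probability at most $N^{-j/2+o(1)}$. Among procedures with this guarantee, it attains the optimal boundary for recovering the number of parameters, including the constant. For rationally parameterized models and a stronger moment condition, a blockwise procedure has a finite-sample guarantee that allows more variables than observations.

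**Key words:** structural equation modeling, Bayesian information criterion, misspecification, non-nested models, detection boundary.

## 1. Introduction

Competing theories in structural equation modeling (SEM) are often compared by an information criterion such as BIC (Schwarz, 1978). Since no candidate is likely to hold exactly, a natural target is a *quasi-true* model: one with the fewest parameters among those with the smallest population MDF value.

Huang (2017) studied criteria that add $k_N$ times the number of parameters to the sample MDF value. His Theorem 2 covers BIC, for which $k_N=\log N/N$. It assumes smooth models with unique interior minimizers and nonsingular Hessians. Under these conditions, BIC is consistent if all best-fitting models imply the same covariance matrix, and inconsistent otherwise. He noted that a penalty with $\sqrt N k_N\to\infty$ repairs the failure, but advised against so heavy a penalty.

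The same division appears elsewhere. Sin and White (1996) obtained both kinds of penalty condition for regular models. Nguyen (2024) and Westerhout, Nguyen, Guo, and Nguyen (2024) removed most regularity conditions for heavy penalties. Nguyen and Hirose (2026) kept the BIC penalty for singular factor models, assuming that the optimal models share their best approximations and satisfy a quadratic growth condition. A related literature tests whether two regular models fit equally well (Vuong, 1989; Merkle, You, & Preacher, 2016), including tests with uniform size control (Shi, 2015; Liao & Shi, 2020).

This study has three goals. The first is to determine whether a better use of the MDF values can avoid the loss of sensitivity. Theorem 1 shows that in general it cannot. The second is to obtain consistency with the BIC penalty, without restricting the relation between the candidates. Theorem 2 does so by fitting, in place of each model, the set of populations for which that model is best. Theorem 3 shows that the resulting sensitivity is optimal for its level of protection against overfitting. The third goal, addressed in Theorem 4, is to let the numbers of variables and candidates grow.

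Several ideas are borrowed. Choosing the simplest hypothesis compatible with a neighborhood of the data goes back at least to Donoho (1988) and Dembo and Peres (1994). Efron and Tibshirani (1998) treated model choice as a problem of regions, and the regions used here are unions of the Voronoi cells studied by Alexandr and Hoşten (2024). Comparing procedures under a constraint on one error exponent follows Hoeffding (1965), Merhav, Gutman, and Ziv (1989), and Kitamura (2001). The blockwise procedure adapts median-of-means tournaments (Lugosi & Mendelson, 2020) and their analysis by Vapnik–Chervonenkis (VC) dimension (Depersin, 2020).

## 2. Notations and Settings

Let $Y_1,\dots,Y_N$ be i.i.d. from a distribution $F$ on $\mathbb R^P$. Put $X_n=\operatorname{vech}(Y_nY_n^T)\in\mathbb R^{P^*}$, where $P^*=P(P+1)/2$, and
$$\sigma(F)=\mathbb EX_1,\qquad \Gamma(F)=\operatorname{Cov}(X_1),\qquad s=\frac1N\sum_nX_n,\qquad \hat\Gamma=\frac1N\sum_n(X_n-s)(X_n-s)^T.$$
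For centered variables, $\sigma(F)$ is the covariance vector. Unknown means are treated in Remark 3. Let $\mathcal M$ be the image of the positive definite matrices under vech, and let $\Sigma$, $S$, and $\Sigma_m$ be the matrices corresponding to $\sigma$, $s$, and $m$. We write $\|h\|_\Gamma^2=h^T\Gamma^{-1}h$.

**Definition 1.** A model $\alpha$ in the candidate set $\mathcal A$ consists of a nonempty set $M_\alpha\subset\mathcal M$ and a nonnegative integer $|\alpha|$, its number of parameters. For a discrepancy function $\mathcal D$, its MDF value at $\sigma$ is $\mathcal D_\alpha(\sigma)=\inf_{m\in M_\alpha}\mathcal D(m,\sigma)$.

The main examples are maximum likelihood (ML) and least squares (LS) with a fixed positive definite weight $W$:
$$\mathcal D_{ML}(m,\sigma)=\operatorname{tr}(\Sigma_m^{-1}\Sigma)-\log|\Sigma_m^{-1}\Sigma|-P,\qquad \mathcal D_{LS}(m,\sigma)=(m-\sigma)^TW(m-\sigma).$$

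**Definition 2.** The *optimality region* of $\alpha$ is
$$\mathcal V_\alpha=\{\sigma\in\mathcal M:\mathcal D_\alpha(\sigma)\le\mathcal D_\beta(\sigma)\text{ for all }\beta\in\mathcal A\}.$$
The optimal models form the set $\mathcal A_d(F)=\{\alpha:\sigma(F)\in\mathcal V_\alpha\}$. Their smallest number of parameters is $d(F)$, and those attaining it form the set $\mathcal A_d^*(F)$ of quasi-true models. A procedure $\hat\alpha_N$ is *consistent* at $F$ if $\mathbb P_F(\hat\alpha_N\in\mathcal A_d^*(F))\to1$.

**Definition 3.** The *Voronoi information criterion* is
$$VIC_{k_N}(\alpha)=Q_N(\alpha)+k_N|\alpha|,\qquad Q_N(\alpha)=\inf_{\sigma\in\mathcal V_\alpha}\|s-\sigma\|_{\hat\Gamma}^2,\tag{1}$$
with $\inf\emptyset=\infty$. Any minimizer may be selected, and the choice is arbitrary if $\hat\Gamma$ is singular. For $k_N=\log N/N$, we call the criterion V-BIC.

The population counterpart of $Q_N(\alpha)^{1/2}$ is
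$$\delta(\alpha,F)=\inf_{\sigma\in\mathcal V_\alpha}\|\sigma(F)-\sigma\|_{\Gamma(F)}.$$
It measures how far the population must move before $\alpha$ becomes optimal.

**Condition A.** $\mathcal A$ is finite, and each $\mathcal D_\alpha$ is continuous on $\mathcal M$.

**Condition B.** $F$ has finite fourth moments, and $\Gamma(F)$ is positive definite.

The continuity in Condition A is automatic for ML and LS, whatever the sets $M_\alpha$ are. For ML, $\mathcal D_\alpha(\sigma)+\log|\Sigma|$ is a finite-valued infimum of affine functions, so it is concave and continuous. For LS, $\mathcal D_\alpha$ is a squared distance. Continuity also holds for the continuous discrepancies and compact parameter spaces of Huang (2017).

**Definition 4.** A family $\mathcal F$ of distributions satisfying Condition B is a *uniform class* if $\|X_1-\sigma(F)\|^2_{\Gamma(F)}$ is uniformly integrable over $F\in\mathcal F$.

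Any single distribution satisfying Condition B forms a uniform class. So do all nonsingular centered normal distributions together, because this variable has the same law under each of them.

The remaining notation is needed only for Theorem 4. For ML and LS, the difference
$$\ell_{m,m'}(\sigma)=\mathcal D(m,\sigma)-\mathcal D(m',\sigma)$$
is affine in $\sigma$, so it extends to $\mathbb R^{P^*}$. With $m'$ ranging over all candidate models and $0/0=0$, define the *pairwise margin*
$$\mu(\alpha,F)=\inf_{m\in M_\alpha}\sup_{m'}\frac{\ell_{m,m'}(\sigma(F))}{\operatorname{sd}\{\ell_{m,m'}(X_1)\}}.$$

**Definition 5.** Form $J$ disjoint blocks of $\lfloor N/J\rfloor$ observations, and let $s_1,\dots,s_J$ be the block averages of the $X_n$. We say that $m'$ *defeats* $m$ if $\ell_{m,m'}(s_i)>0$ in at least three quarters of the blocks. The *blockwise procedure* selects a model with the fewest parameters among those containing a point that no point of any candidate defeats. If there is no such model, the choice is arbitrary.

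**Condition C.** The discrepancy is ML or LS, and some quasi-true model attains its population MDF value. Each $M_\alpha$ is the image of a subset of $\mathbb R^q$, $q\ge1$, under a rational map. The numerators and the nonvanishing common denominator of this map have degree at most $L$, where $L\ge1$.

**Condition D.** For some $\eta\in(0,1]$ and $\gamma<\infty$, every variable $\xi=v^T(X_1-\sigma(F))$ satisfies $\mathbb E|\xi|^{2+\eta}\le\gamma(\mathbb E\xi^2)^{1+\eta/2}$.

Linear SEMs have such rational parameterizations, with $L$ of the order of the number of observed and latent variables. Centered normal distributions satisfy Condition D with $\eta=1$ and $\gamma=8$ in every dimension, since $\mathbb E\xi^4\le15(\mathbb E\xi^2)^2$.

## 3. Main Results

Proofs are given in the Appendix. In Theorems 1–3, $P$ and $\mathcal A$ are fixed.

The first result concerns eight observed variables $(u_j,v_j)$, $j=1,\dots,4$, generated by
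$$v_j=\tau_ju_j+e_j,\qquad u_1,e_1,\dots,u_4,e_4\ \text{i.i.d. }N(0,1).\tag{2}$$
Model $\alpha$ contains only the path $u_1\to v_1$. Model $\beta$ contains only $u_2\to v_2$ and $u_3\to v_3$. Both have eight free variances and no other parameters, so $|\alpha|=9$ and $|\beta|=10$. The discrepancy is ML.

**Theorem 1.** *Consider any procedure, possibly randomized and depending on $N$, that uses the data only through $(\mathcal D_\alpha(s),\mathcal D_\beta(s))$. Suppose it is consistent at $\tau=(1,1,0,0)$. Then there are $t_N\in[N^{-1/4},2N^{-1/4}]$ such that, under $\tau=(0,t_N,0,1)$, model $\beta$ is the only optimal model but is selected with probability tending to zero.*

Theorem 1 covers every deterministic penalty, every penalty computed from the two MDF values, and every rule based on their RMSEA values. To do better, a procedure must use more of the data. The next theorem shows that (1) is consistent with a light penalty.

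**Theorem 2.** *Assume Condition A. Let $\hat\alpha_N$ minimize $VIC_{k_N}$, where $k_N$ is deterministic, $k_N\to0$, and $Nk_N\to\infty$. Then*

*(1) $\hat\alpha_N$ is consistent at every $F$ satisfying Condition B;*

*(2) for every uniform class $\mathcal F$ and every integer $j\ge1$,*
$$\sup_{F\in\mathcal F}\mathbb P_F\big(|\hat\alpha_N|\ge d(F)+j\big)\le\exp\{-(1+o(1))\,jNk_N/2\};\tag{3}$$

*(3) if $F$ satisfies Condition B and $\liminf Nk_N/\log\log N>2$, then almost surely $\hat\alpha_N\in\mathcal A_d^*(F)$ for all large $N$.*

Part (1) gives consistency in both cases of Huang's Theorem 2, including the one in which BIC fails. It also permits unidentified parameters, boundary solutions, singular Hessians, multiple best approximations, and several quasi-true models.

For V-BIC, the bound (3) is $N^{-j/2+o(1)}$. This is the order of $\mathbb P(\chi^2_j>j\log N)$, the tail that governs BIC for correct, regular, nested models with normal data. Here it holds under misspecification and non-normality.

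**Remark 1.** If $\mathcal A$ contains the saturated model and the discrepancy is ML or LS, then $\mathcal V_\alpha$ is the closure of $M_\alpha$ in $\mathcal M$. V-BIC is then exactly BIC with the distribution-free discrepancy of Browne (1984). For any candidate set, the proof of part (1) needs only $s-\sigma(F)=O_{\mathbb P}(N^{-1/2})$ and, in place of $\hat\Gamma$, a matrix with a positive definite probability limit.

To describe sensitivity, we let the population depend on $N$. Define
$$I_N=\min_{\alpha:\,|\alpha|<d(F_N)}\frac{\delta(\alpha,F_N)^2}{k_N\{d(F_N)-|\alpha|\}},$$
where an empty minimum is infinite.

**Theorem 3.** *Under the assumptions of Theorem 2, let $(F_N)$ be any sequence in a uniform class, and compute probabilities under $F_N$.*

*(1) If $\liminf I_N>1$, then $\mathbb P(|\hat\alpha_N|=d(F_N))\to1$ and $\delta(\hat\alpha_N,F_N)=O_{\mathbb P}(N^{-1/2})$. If, in addition, the minimum of $N\delta(\alpha,F_N)^2$ over non-optimal models with $d(F_N)$ parameters tends to infinity, then $\mathbb P(\hat\alpha_N\in\mathcal A_d^*(F_N))\to1$.*

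*(2) If $\limsup I_N<1$, then every procedure $\tilde\alpha_N$ that satisfies (3) for all uniform classes and all $j\ge1$ has $\mathbb P(|\tilde\alpha_N|<d(F_N))\to1$.*

*(3) If $\min_{|\alpha|<d(F_N)}N\delta(\alpha,F_N)^2$ is bounded, the conclusion of part (2) holds for every procedure whose probability of exceeding $d(F)$ parameters tends to zero uniformly on each uniform class.*

Thus V-BIC detects the need for $j$ further parameters at distance $\sqrt{j\log N/N}$. No procedure with the same protection against overfitting can lower this boundary by a constant factor. The comparison holds along each sequence of populations, with no exceptional directions or singular points.

**Remark 2.** The proofs of Theorems 2 and 3 use only that the regions are closed in $\mathcal M$ and cover it. If the degrees of freedom $df(\alpha)$ are positive, we may therefore replace $\mathcal D_\alpha$ by $\mathcal D_\alpha/df(\alpha)$. The target becomes the most parsimonious model with the smallest population RMSEA, for which minimizing the sample RMSEA can be inconsistent (Huang, 2017, Theorem 3).

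We may also take $\mathcal V_\alpha=\{\sigma:\mathcal D_\alpha(\sigma)\le c^2df(\alpha)\}$ and add a "reject all" option with region $\mathcal M$ and a parameter count exceeding all others. This gives the target of the two-stage RMSEA rule with cutoff $c$. It includes populations exactly at the cutoff, which Huang's Theorem 4 excludes.

**Remark 3.** For unknown means, take $X_n=(Y_n,\operatorname{vech}Y_nY_n^T)$ and let $\mathcal V_\alpha$ contain the moment vectors whose covariance matrix makes $\alpha$ optimal. With Condition B imposed on this vector, Theorems 2 and 3 and their proofs are unchanged.

The uniform classes in Theorem 3 place no restriction on the mean. In the original formulation, if each $F_N$ is symmetric about zero, so are the distributions used in the lower bounds. In that case a competing procedure need only control overfitting over centered distributions.

The remainder in (3) depends on $P$. The last theorem holds in finite samples and makes the dependence on dimension explicit.

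**Theorem 4.** *(1) Assume Conditions A–D. There is an absolute constant $C$ with the following property. If*
$$J\ge C\{q\log(2LP)+\log|\mathcal A|\}\quad\text{and}\quad\lfloor N/J\rfloor\ge(C\gamma)^{2/\eta},$$
*then, with probability at least $1-e^{-J/128}$, the blockwise procedure selects a model $\hat\alpha$ satisfying*
$$|\hat\alpha|\le d(F)\quad\text{and}\quad\mu(\hat\alpha,F)^2\le18J/N.$$
*On this event, $\hat\alpha$ is quasi-true provided that every non-optimal model with at most $d(F)$ parameters has $\mu(\alpha,F)^2>18J/N$.*

*(2) Let $P\to\infty$, $1\le q\le P^{1/4}$, and $\log P\le N$. For ML, there are candidate sets satisfying Condition C, with $L=1$ and $|\mathcal A|\le P^q+1$, such that every procedure $\tilde\alpha$ has*
$$\inf_{F}\mathbb P_F\Big(|\tilde\alpha|\le d(F),\ \mu(\tilde\alpha,F)^2<\frac{q\log P}{128N}\Big)\le\frac12+o(1),$$
*where $F$ ranges over the nonsingular centered normal distributions.*

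When $L$ is polynomial in $P$ and $\log|\mathcal A|=O(q\log P)$, part (1) requires a squared margin of order $q\log P/N$. Part (2) shows that this order cannot be improved in general. Exact ties between non-nested models are again permitted.

## 4. Analytical Illustrations

Two settings allow the optimality regions to be written down. Both use ML and normal data, for which $\|\operatorname{vech}H\|_\Gamma^2=\frac12\operatorname{tr}\{(\Sigma^{-1}H)^2\}$.

**Setting A: non-nested path models.** Take the models following (2), and let $\rho_j$ be the correlation of $u_j$ and $v_j$. By (6) in the Appendix,
$$\mathcal V_\alpha=\{\sigma:1-\rho_1^2\le(1-\rho_2^2)(1-\rho_3^2)\},$$
and $\mathcal V_\beta$ is given by the reverse inequality. Each $Q_N$ is thus obtained by fitting the saturated model under one inequality constraint.

At $\tau=(1,1,0,0)$, the two models tie and $\sqrt N\{\mathcal D_\alpha(s)-\mathcal D_\beta(s)\}$ has a nondegenerate centered normal limit. BIC therefore errs with limiting probability $1/2$. V-BIC errs with probability at most $N^{-1/2+o(1)}$.

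Now let $\tau=(0,t,0,1)$ with $t\downarrow0$. The first three sample correlations are asymptotically uncorrelated, each with variance $1/N$. To first order, $\delta(\alpha,F)$ is therefore the Euclidean distance from $(0,t,0)$ to the cone $\rho_1^2\ge\rho_2^2+\rho_3^2$, which is $t/\sqrt2$. The boundary for V-BIC is $t=\sqrt{2\log N/N}$. For the ordinary criterion with the heavy penalty $\log N/\sqrt N$, it is $t=(\log N)^{1/2}N^{-1/4}$. At $N=6400$, these first-order boundaries are about $.05$ and $.33$.

**Setting B: nested models with a singular Hessian.** Let $P=2$. Model $\alpha$ is $\Sigma=I$, and model $\beta$ has unit variances and a free correlation $\rho$. With $w=1/(1-\rho^2)$, the reduction in discrepancy from using $\rho$ is
$$\log w-(w-1)\operatorname{tr}\Sigma+2\rho w\sigma_{21}.\tag{4}$$
This is nonpositive for all $\rho$ exactly when $\sigma_{21}=0$ and $\operatorname{tr}\Sigma\ge1$. These two conditions define $\mathcal V_\alpha$, while $\mathcal V_\beta=\mathcal M$.

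At $\Sigma=I/2$, model $\alpha$ is quasi-true and both models have the same unique best approximation. The contact is quartic, a possibility noted by Nguyen and Hirose (2026, Remark 2.8). Evaluating (4) at $S$ with $\rho=s_{21}^{1/3}$ gives $\frac32|s_{21}|^{4/3}+O_{\mathbb P}(N^{-5/6})$, which has order $N^{-2/3}$. Hence BIC selects the wrong model with probability tending to one, whereas V-BIC is consistent.

At $\Sigma=(1-t)I/2$ with $t\downarrow0$, model $\beta$ is quasi-true and $\delta(\alpha,F)=t/(1-t)$. The boundary for V-BIC is $t=\sqrt{\log N/N}$. By contrast, (4) is positive only when $\rho^2=O(t)$, and it is then $O(t\rho^2)$. The corresponding casewise standard deviation is at least a constant times $|\rho|$, so $\mu(\alpha,F)=O(t^{3/2})$. The signal-to-noise ratio $\sqrt N\mu$ underlying a Vuong-type comparison therefore stays bounded for $t=O(N^{-1/3})$, well above the V-BIC boundary.

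## 5. Discussion

The failure of BIC under misspecification can be removed without increasing its penalty. A difference of MDF values may fluctuate at order $N^{-1}$, $N^{-2/3}$, or $N^{-1/2}$, depending on the unknown population. The distance from $s$ to the region of an optimal model is always bounded by the sampling error of $s$. This is why one penalty serves in all cases.

The main cost is computational. For ML and LS with attained minima, $\mathcal V_\alpha$ is the union over $m\in M_\alpha$ of the convex sets $\{\sigma\in\mathcal M:\ell_{m,m'}(\sigma)\le0\text{ for all }m'\}$. For fixed $m$, the distance to such a set is a convex problem, and violated constraints can be found by refitting the candidates. The outer minimization need not be convex. We claim no efficient general algorithm for either procedure.

Other limitations remain. The illustrations are calculations, and finite-sample performance has not been simulated. In particular, $\hat\Gamma$ may be unstable when $P^*$ is not small relative to $N$. Theorem 3 leaves the case $I_N\to1$ open. Theorem 4 is optimal only in order and in terms of $\mu$, which Setting B shows can be much smaller than $\delta$. Finally, we have not treated targets whose discrepancy weights depend on unknown fourth moments.

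## Appendix

We first prove two lemmas. Write $\xi_n=\Gamma(F)^{-1/2}(X_n-\sigma(F))$ and $T_N^2=N\|s-\sigma(F)\|^2_{\hat\Gamma}$, with $T_N^2=\infty$ if $\hat\Gamma$ is singular. For a uniform class,
$$H(\lambda)=\sup_{F\in\mathcal F}\mathbb E\big[\|\xi_1\|^2\,1\{\|\xi_1\|>\lambda\}\big]\to0\quad\text{as }\lambda\to\infty.$$

**Lemma 1.** *If $x=x_N\to\infty$ and $x^2=o(N)$, then $\sup_{F\in\mathcal F}\mathbb P_F(T_N^2\ge x^2)\le\exp\{-(1+o(1))x^2/2\}$.*

For fixed $F$, this is the moderate deviation upper bound of Dembo and Shao (2006). We use a truncation argument of the kind developed there and by Shao (1997), keeping track of uniformity.

*Proof of Lemma 1.* Put $Z=\sum_n\xi_n$ and $A=\sum_n\xi_n\xi_n^T$. When $A-ZZ^T/N$ is positive definite,
$$T_N^2=\sup_{v\ne0}\frac{(v^TZ)^2}{v^TAv-(v^TZ)^2/N}.\tag{5}$$
Fix $\epsilon\in(0,1/4)$. All the following estimates are uniform in $F$.

First, choose $b$ with $H(b)\le\epsilon/2$. The matrix $\sum_n\xi_n\xi_n^T1\{\|\xi_n\|\le b\}$ has expectation at least $(1-\epsilon/2)NI$. Hoeffding's inequality for its entries gives $A\succeq(1-\epsilon)NI$, except with probability $2(P^*)^2e^{-cN}$ for some $c>0$.

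Second, let $\lambda=\epsilon\sqrt N/x\to\infty$ and $\mathcal I=\{n:\|\xi_n\|>\lambda\}$. The binomial variable $|\mathcal I|$ has mean at most $x^2H(\lambda)/\epsilon^2$. By Chernoff's bound, for large $N$,
$$\mathbb P(|\mathcal I|\ge\epsilon^2x^2)\le\{eH(\lambda)/\epsilon^4\}^{\epsilon^2x^2}\le e^{-x^2}.$$

Third, let $Z_0=\sum_{n\notin\mathcal I}\xi_n$. Then $\|\mathbb EZ_0\|\le NH(\lambda)/\lambda=o(x\sqrt N)$. For a unit vector $v$, the centered summands of $v^TZ_0$ are bounded by $2\lambda$ and have variance at most one. Apply Bernstein's inequality on an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^{P^*}$ points. This gives
$$\|Z_0-\mathbb EZ_0\|\le\frac{1-4\epsilon}{1-\epsilon}\,x\sqrt N,$$
except with probability $(3/\epsilon)^{P^*}\exp\{-(1-4\epsilon)^2x^2/(2+2\epsilon)\}$.

Outside the three exceptional events, the Cauchy–Schwarz inequality gives, for every $v$ and large $N$,
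$$|v^TZ|\le\|v\|\|Z_0\|+\sqrt{|\mathcal I|\,v^TAv}\le\Big\{\frac{1-4\epsilon}{(1-\epsilon)^{3/2}}+\epsilon+o(1)\Big\}x\sqrt{v^TAv}\le\Big(1-\frac\epsilon2\Big)x\sqrt{v^TAv}.$$
Since $x^2/N\to0$, the denominator in (5) is positive and $T_N^2<x^2$. Adding the exceptional probabilities and letting $\epsilon\downarrow0$ proves the lemma. □

**Lemma 2.** *Let $(F_N)$ lie in a uniform class. Let $\sigma_N'\in\mathcal M$ satisfy $0<r_N=\|\sigma_N'-\sigma(F_N)\|_{\Gamma(F_N)}\to0$. For large $N$, there are distributions $G_N$, forming a uniform class, such that $\sigma(G_N)=\sigma_N'$ and, under $F_N$,*
$$\Lambda_N:=\sum_{n=1}^N\log\frac{dG_N}{dF_N}(Y_n)=-(1+o(1))\frac{Nr_N^2}2+O_{\mathbb P}(\sqrt N\,r_N).$$

*Proof of Lemma 2.* Let $\xi=\xi_1$ and $h=\Gamma(F_N)^{-1/2}(\sigma_N'-\sigma(F_N))$, so that $\|h\|=r_N$. Let $\psi$ be $\xi1\{\|\xi\|\le r_N^{-1/2}\}$ minus its expectation. By uniform integrability, $B_N=\mathbb E\xi\psi^T\to I$ and $\mathbb E\psi\psi^T\to I$. Define
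$$\frac{dG_N}{dF_N}=1+\zeta,\qquad\zeta=\psi^TB_N^{-1}h.$$
We have $\mathbb E\zeta=0$ and $\sup|\zeta|=O(r_N^{1/2})$, so this is a density for large $N$. Also $\mathbb E_{G_N}\xi=h$, which gives $\sigma(G_N)=\sigma_N'$.

The density tends uniformly to one and $h\to0$. Hence $\operatorname{Cov}_{G_N}(\xi)\to I$, and the $G_N$ form a uniform class. Finally, $\mathbb E\zeta^2=(1+o(1))r_N^2$. Under $F_N$, the variable $\log(1+\zeta)$ therefore has mean $-(1+o(1))r_N^2/2$ and variance $O(r_N^2)$. Chebyshev's inequality completes the proof. □

**Proof of Theorem 1.** Let $S_j$ be the $2\times2$ block of $S$ for $(u_j,v_j)$, and let $\hat\rho_j$ be its correlation. Put $g_j=-\log(1-\hat\rho_j^2)$ and $R=\sum_j\log|S_j|-\log|S|$. Each model is block diagonal with unrestricted blocks, so its ML estimate reproduces those blocks of $S$. Thus
$$\mathcal D_\alpha(s)=R+g_2+g_3+g_4,\qquad\mathcal D_\beta(s)=R+g_1+g_4.\tag{6}$$
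The same identities hold at every point of $\mathcal M$. At the populations (2), they hold with $R=0$ and $g_j=\log(1+\tau_j^2)$.

Let $\mathbf u_j,\mathbf e_j\in\mathbb R^N$ be the sample vectors. Put $a_j=\|\mathbf u_j\|$ and $z_j=\mathbf u_j^T\mathbf e_j/a_j$, and let $c_j$ be the length of the component of $\mathbf e_j$ orthogonal to $\mathbf u_j$. These variables are independent, with $a_j^2\sim\chi_N^2$, $c_j^2\sim\chi^2_{N-1}$, and $z_j\sim N(0,1)$. Moreover,
$$g_j=\log\{1+(\tau_ja_j+z_j)^2/c_j^2\}.$$
The statistic $R$ depends only on the planes spanned by $(\mathbf u_j,\mathbf e_j)$. It therefore does not depend on $\tau$, and by rotational invariance it is independent of all $(a_j,c_j,z_j)$. A Taylor expansion at $S=I$, under $\tau=0$, gives $R=O_{\mathbb P}(N^{-1})$.

Let $E_K$ be the event that $NR$ and all $|a_j-\sqrt N|$, $|c_j-\sqrt N|$, and $|z_j|$ are at most $K$. Then $\liminf_N\mathbb P(E_K)\to1$ as $K\to\infty$. For each fixed $K$, direct expansion gives the following, uniformly on $E_K$:

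- If $\tau_j=0$, then $\sqrt Ng_j=o(1)$.
- If $\tau_j=1$, then $\sqrt N(g_j-\log2)=z_j+a_j-c_j+o(1)$, with derivative $1+o(1)$ in $z_j$.
- If $\tau_j=bN^{-1/4}$ with $b\in[1,2]$, then $\sqrt Ng_j=b^2+o(1)$, with derivative $2b+o(1)$ in $b$.

Let $U=\sqrt N(\mathcal D_\alpha(s)-\log2,\ \mathcal D_\beta(s)-\log2)$, and let $\phi_N(U)$ be the conditional probability that the procedure selects $\beta$.

At $\tau=(1,1,0,0)$, the quasi-true model is $\alpha$, so $\mathbb E\phi_N(U)\to0$. Condition on all the variables above except $(z_1,z_2)$. For a suitable $K$, the conditioning variables satisfy their bounds in $E_K$ with probability at least $1/2$. Given them, $U_1$ depends only on $z_2$ and $U_2$ only on $z_1$. The second expansion, applied on a sufficiently large bounded range of $(z_1,z_2)$, shows that the conditional density of $U$ is bounded below on any fixed square, uniformly for large $N$. Hence
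$$\int_{\mathcal K}\phi_N(u)\,du\to0\quad\text{for every compact }\mathcal K\subset\mathbb R^2.\tag{7}$$

Next, draw $b$ independently and uniformly from $[1,2]$, and set $\tau=(0,bN^{-1/4},0,1)$. Condition on all variables except $(z_4,b)$. Then $U_2$ depends only on $z_4$, and $U_1-U_2$ only on $b$. On $E_K$ and for large $N$, both functions have derivative at least $1/2$, and $U$ lies in a fixed compact set $\mathcal K$. The density of $(z_4,b)$ is at most one, so a change of variables and (7) give
$$\mathbb E[\phi_N(U)1_{E_K}]\le4\int_{\mathcal K}\phi_N(u)\,du\to0.$$
Letting $K\to\infty$ yields $\mathbb E\phi_N(U)\to0$. Choose $b_N\in[1,2]$ at which the probability of selecting $\beta$ is at most this average, and put $t_N=b_NN^{-1/4}$. By (6), $\beta$ is the only optimal model at that population. □

**Proof of Theorem 2.** Fix $\alpha^*\in\mathcal A_d^*(F)$. Since $\sigma(F)\in\mathcal V_{\alpha^*}$, we have $Q_N(\alpha^*)\le T_N^2/N$. Whenever $\hat\Gamma$ is nonsingular, comparison with $\alpha^*$ gives
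$$Q_N(\hat\alpha_N)+k_N\{|\hat\alpha_N|-d(F)\}\le T_N^2/N.\tag{8}$$

(1) By Condition A, each $\mathcal V_\alpha$ is closed in $\mathcal M$. Thus $\delta(\alpha,F)>0$ for $\alpha\notin\mathcal A_d(F)$. The strong law gives $s\to\sigma(F)$ and $\hat\Gamma\to\Gamma(F)$, so $Q_N(\alpha)\to\delta(\alpha,F)^2$ and $T_N^2/N\to0$ almost surely. Since $k_N\to0$, (8) implies that almost surely $\hat\alpha_N\in\mathcal A_d(F)$ for all large $N$. Also by (8), $|\hat\alpha_N|>d(F)$ implies $T_N^2\ge Nk_N$. This event has probability tending to zero because $T_N^2=O_{\mathbb P}(1)$.

(2) By (8), the event in (3) implies $T_N^2\ge jNk_N$. Apply Lemma 1.

(3) The law of the iterated logarithm for i.i.d. vectors with mean zero and identity covariance states that $\limsup\|\sum_{n\le N}\xi_n\|^2/(2N\log\log N)=1$ almost surely. Since $\hat\Gamma\to\Gamma(F)$, almost surely $T_N^2<Nk_N$ for all large $N$. The argument for part (1) now gives the conclusion. □

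**Proof of Theorem 3.** Write $d_N=d(F_N)$ and $\Gamma_N=\Gamma(F_N)$.

(1) The weak law for uniformly integrable arrays gives $\Gamma_N^{-1/2}\hat\Gamma\Gamma_N^{-1/2}\to I$ in probability. Also $\mathbb E[N\|s-\sigma(F_N)\|_{\Gamma_N}^2]=P^*$, so $T_N^2=O_{\mathbb P}(1)$. By the triangle inequality, simultaneously for all $\alpha$,
$$Q_N(\alpha)^{1/2}\ge(1-o_{\mathbb P}(1))\,\delta(\alpha,F_N)-O_{\mathbb P}(N^{-1/2}).\tag{9}$$
Since $\liminf I_N>1$ and $Nk_N\to\infty$, there is an $\epsilon>0$ such that, with probability tending to one,
$$Q_N(\alpha)\ge(1+\epsilon)k_N(d_N-|\alpha|)\quad\text{whenever }|\alpha|<d_N.$$
Selecting such a model would contradict (8), because $T_N^2/N=o_{\mathbb P}(k_N)$. Larger models are excluded by (3). On the event $|\hat\alpha_N|=d_N$, (8) gives $Q_N(\hat\alpha_N)\le T_N^2/N$. Then (9) gives $\delta(\hat\alpha_N,F_N)=O_{\mathbb P}(N^{-1/2})$, from which the last assertion follows.

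(2) For some $\epsilon\in(0,1/2)$ and all large $N$, choose $\alpha_N$ and $\sigma_N'\in\mathcal V_{\alpha_N}$ such that
$$j_N=d_N-|\alpha_N|\ge1,\qquad r_N^2=\|\sigma_N'-\sigma(F_N)\|^2_{\Gamma_N}\le(1-2\epsilon)j_Nk_N.$$
The integers $j_N$ are bounded, and $r_N>0$ because $\alpha_N$ is not optimal at $F_N$. Take $G_N$ from Lemma 2. Model $\alpha_N$ is optimal at $G_N$, so $d(G_N)\le d_N-j_N$. For the event $E=\{|\tilde\alpha_N|\ge d_N\}$, (3) therefore gives
$$\mathbb P_{G_N}(E)\le\exp\{-(1+o(1))j_NNk_N/2\}.$$
For every $c$, a change of measure gives
$$\mathbb P_{F_N}(E)\le\mathbb P_{F_N}(\Lambda_N<-c)+e^c\,\mathbb P_{G_N}(E).\tag{10}$$
Take $c=(1-\epsilon)j_NNk_N/2$. The first term tends to zero by Lemma 2, and the second by the preceding bound.

(3) Make the same construction with $r_N=O(N^{-1/2})$. Now $\Lambda_N=O_{\mathbb P}(1)$ and $\mathbb P_{G_N}(E)\to0$. In (10), let $N\to\infty$ and then $c\to\infty$. □

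**Proof of Theorem 4.** (1) We use three published results, in which $C_1$ and $C_2$ are absolute constants.

- For $r\ge k$, any $r$ real polynomials of degree at most $D\ge1$ in $k$ variables have at most $(8eDr/k)^k$ sign vectors (Warren, 1968; Goldberg & Jerrum, 1995).
- For a class of sets with VC dimension at most $V\ge1$, the expected largest absolute difference between probability and empirical frequency in $J$ i.i.d. observations is at most $C_1\sqrt{V/J}$ (Vershynin, 2018, Section 8.3).
- For $n_0$ standardized i.i.d. variables with absolute moment of order $2+\eta$ at most $\gamma$, the distribution function of the normalized sum is uniformly within $C_2\gamma n_0^{-\eta/2}$ of the standard normal one (Petrov, 1995, Chapter 5).

By the adjugate formula, $\Sigma_m^{-1}$ is rational in the parameters, with numerators and a common denominator of degree at most $LP$. Treat the intercept of $\ell_{m,m'}$ as a further free parameter, and multiply by the squares of the two denominators. For both ML and LS, $\ell_{m,m'}(x)>0$ then becomes a polynomial inequality of degree at most $5LP$ in $k=2q+1$ parameters.

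Let $\mathcal H$ be the class of sets of $x$ defined by these inequalities, over all real parameter values and all pairs of models. If $\mathcal H$ shatters $r\ge k$ points, then
$$2^r\le|\mathcal A|^2(40eLPr/k)^k.$$
Since $k\log_2(r/k)\le0.54r$, the VC dimension of $\mathcal H$ is at most an absolute multiple of $q\log(2LP)+\log|\mathcal A|$.

Consider the largest deviation over $\mathcal H$ for the i.i.d. block averages $s_1,\dots,s_J$. If $C$ is large enough, its expectation is at most $1/16$. By the bounded differences inequality, it is less than $1/8$ with probability at least $1-e^{-J/128}$. Work on this event, and put $n_0=\lfloor N/J\rfloor$.

Let $m^*$ attain the population MDF value of a quasi-true model. For every candidate point $m'\ne m^*$, the variable $\ell_{m^*,m'}(X_1)$ has nonpositive mean and positive variance. If $C\ge8C_2$, the normal approximation gives $\mathbb P(\ell_{m^*,m'}(s_1)>0)\le5/8$. The corresponding frequency is below $3/4$, so $m^*$ is undefeated. Hence $|\hat\alpha|\le d(F)$.

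Now suppose $\mu(\alpha,F)>3/\sqrt{n_0}$. For each $m\in M_\alpha$, there is an $m'$ for which the mean of $\ell_{m,m'}(s_1)$ exceeds three standard deviations. Chebyshev's inequality gives $\mathbb P(\ell_{m,m'}(s_1)>0)\ge8/9$. The frequency exceeds $8/9-1/8>3/4$, so every point of $M_\alpha$ is defeated. Therefore $\mu(\hat\alpha,F)^2\le9/n_0\le18J/N$.

(2) We use the second-moment method for sparse detection (e.g., Baraud, 2002). Let $\alpha_0$ be the model $\Sigma=I$, with no parameters. For each set $T$ of $q$ variables, include the model that frees their variances.

Put $a^2=\log P/(4N)\le1/4$ with $a>0$. Let $F_T$ be centered normal with diagonal covariance, equal to $1+a$ on $T$ and to one elsewhere. Taking $m'=\sigma(F_T)$ and using $a-\log(1+a)\ge a^2/4$ gives
$$\mu(\alpha_0,F_T)^2\ge\frac{q^2\{a-\log(1+a)\}^2}{2qa^2}\ge\frac{q\log P}{128N}.$$
The event in the theorem thus requires $\tilde\alpha=\alpha_0$ under $N(0,I)$, and $\tilde\alpha\ne\alpha_0$ under every $F_T$.

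Let $\bar L$ be the likelihood ratio of the sample under $F_T$ against $N(0,I)$, averaged over $T$. For independent uniformly chosen sets $T$ and $T'$, Gaussian integration gives
$$\mathbb E_{N(0,I)}\bar L^2=\mathbb E(1-a^2)^{-N|T\cap T'|/2}\le\mathbb EP^{|T\cap T'|/4}\le\sum_{i=0}^q\binom qi\Big(\frac qP\Big)^iP^{i/4}\le\exp(q^2P^{-3/4})\to1.$$
The second inequality expands $\prod_{l\in T}(1+P^{1/4}1\{l\in T'\})$ and uses that $T'$ contains $i$ given indices with probability at most $(q/P)^i$.

Since $\mathbb E_{N(0,I)}\bar L=1$, the total variation distance between the mixture and the null law tends to zero. The probabilities of the two required decisions, under the null law and the mixture, therefore sum to at most $1+o(1)$. One of them is at most $1/2+o(1)$. □
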